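# The Price of Hierarchical Aggregation for Reinforcement Learning in Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study learners that act identically on aggregated states and may split meta-states but never merge them, as Ortner proposed for speeding up his algorithm UCAgg. Except in a limited number of steps, such a learner fixes its policy before it sees the current state. We construct an MDP with $S$ equivalent states and $\lceil\log_2S\rceil+1$ actions on which using at most $S-2$ meta-states forces worst-case regret of order $T^{2/3}$, for fixed $S$ and large $T$. With two actions, regret at most $T/4$ on all MDPs of suitable polynomial diameter requires $\Omega(S/\log T)$ meta-states, again on an MDP whose states are all equivalent. For ergodic MDPs with $A$ actions and more than $m$ states, the minimax regret exponent with $m$ meta-states is exactly $1/(2-2^{-J})$, where $J=\lfloor(m/A)^{1/(A-1)}\rfloor$.

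## 1 Introduction

State aggregation is meant to let a learner work with a small model of a large Markov decision process (MDP). Ortner [14] showed that it can be done online at little cost in regret. His algorithm UCAgg groups states with overlapping confidence intervals and has regret $\tilde O(\sqrt T)$ on every communicating MDP. It recomputes the aggregation in each episode. As a faster alternative, Section 7.2 of [14] proposes *hierarchical* aggregation, where each aggregation refines the previous one. Ortner notes that suitable confidence intervals would be needed to keep the regret bounds.

In this paper we show that no choice of confidence intervals, or of any other splitting rule, keeps both the regret bounds and a small state space. This holds even if a small state space is demanded only of MDPs that aggregate perfectly into a single meta-state. The obstacle is exploration. Two states that are still merged at the end have been explored in the same way throughout, while a worst-case guarantee may require exploring them very differently.

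We also quantify the loss. For communicating MDPs with arbitrarily many states, no fixed number of meta-states improves on the regret exponent $2/3$, and one meta-state per action attains it. For ergodic MDPs the exponent decreases to $1/2$ in steps, and we locate every step. The upper bounds give the right power of $T$, but not the right dependence on the other parameters.

Earlier limits on aggregation are of a different kind. Finding a smallest approximate aggregation is NP-hard [7,11], and a fixed inaccurate aggregation can cause linear regret [10,15]. Regret bounds for a given aggregation appear in [5]. Our learners have unlimited computing power and choose their aggregation from the data. Refinement of partitions also underlies adaptive discretization [13,18], but we know of no earlier lower bound on the price of never merging. The methods we borrow, chiefly from batched bandits, are discussed in Section 7.1.

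## 2 Setting

An MDP $M$ has a set $\mathcal S$ of $S$ states, actions $1,\dots,A$ with $A\ge2$, an initial state $s_1$, rewards in $[0,1]$ with means $r(s,a)$, and transition probabilities $p(s'|s,a)$. Reward and successor are drawn independently given the state and action.

The *diameter* is the maximum, over ordered pairs of distinct states, of the least expected time needed to move from the first to the second. The MDP is *communicating* if its diameter is finite. It is *$H$-ergodic* if all these travel times have expectation at most $H$ under every stationary policy, randomized policies included.

Let $\rho^*$ be the optimal average reward. The (expected) *regret* of a learner at horizon $T$ is
$$R(M):=T\rho^*-\mathbb E\sum_{t=1}^Tr_t .$$
We write $N(s,a)$ for the number of times $a$ is chosen in $s$ during these $T$ steps. For $\rho\in\mathbb R$ and $h:\mathcal S\to\mathbb R$ put
$$\Delta_{\rho,h}(s,a):=\rho+h(s)-r(s,a)-\sum_{s'}p(s'|s,a)h(s').$$
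If the diameter is at most $D$, there are $h^*:\mathcal S\to[0,D]$ and an optimal policy $\pi^*$ such that [1,17]
$$\Delta_{\rho^*,h^*}(s,a)\ge0\quad\text{and}\quad\Delta_{\rho^*,h^*}(s,\pi^*(s))=0\qquad\text{for all }s,a.\tag{1}$$

**Definition 1** An MDP is *homogeneous* if the reward distribution of each action is the same in all states. A *neighbor* of $M$ is an MDP that differs from $M$ only in the reward distribution of one state-action pair.

In a homogeneous MDP all states are equivalent, and $\{\mathcal S\}$ is a perfect aggregation in the sense of [14].

## 3 Hierarchical Aggregation

**Definition 2** A *hierarchical learner with $K$ free steps* proceeds as follows. At step $t$, using its observations from earlier steps and its own randomness, it announces

- a partition $\mathcal P_t$ of $\mathcal S$ into *meta-states*, which refines or equals $\mathcal P_{t-1}$, and
- a policy $\pi_t:\mathcal S\to\{1,\dots,A\}$ that is constant on each meta-state.

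It then sees $s_t$ and chooses $a_t=\pi_t(s_t)$, except in at most $K$ steps, in which it may choose any action. Its *size* is $|\mathcal P_T|$.

The learner may know $T$, keep statistics for every original state, and change its policy at every step. Its meta-states need not consist of similar states. The order of moves matters, since a learner that always saw $s_t$ first could imitate any algorithm with one meta-state.

The free steps accommodate episodic algorithms, which may begin a new episode after seeing $s_t$. UCAgg uses the episode rule of UCRL2 and so has at most $SA\log_2(8T/(SA))$ episodes for $T\ge SA$ [9]. Declaring the first step of each episode free makes every hierarchical version of UCAgg a learner in the sense of Definition 2.

If merging is allowed, $A$ meta-states suffice to represent each policy of UCRL2, which has regret $\tilde O(DS\sqrt{AT})$ [9]. Thus the lower bounds below are due to the ban on merging.

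## 4 Regret under Hierarchical Aggregation

### 4.1 Lower Bounds for Communicating MDPs

With logarithmically many actions, saving even two states is expensive.

**Theorem 1** *Let $3\le S\le2^{A-1}$. There is a homogeneous MDP $M$ with $S$ states, $A$ actions and diameter at most $S$ for which the following holds whenever $T$ exceeds a fixed polynomial in $S$ and $A$. If a hierarchical learner with at most $\sqrt T$ free steps has size at most $S-2$ on $M$ with probability at least $1/2$, then its regret on $M$ or on a neighbor of $M$ is at least*
$$\frac{c\,T^{2/3}}{S^3A^2},$$
*where $c>0$ is an absolute constant.*

With few actions, the exponent $2/3$ reappears once there are enough states.

**Theorem 2** *For all $A\ge2$, $m\ge1$ and $0<\gamma<1/6$ there is an $S$ with the following property. For each sufficiently large $T$ there is an MDP $M$ with $S$ states, $A$ actions and diameter at most $3S^2$, homogeneous if $A\ge3$, such that every hierarchical learner with at most $\sqrt T$ free steps that has size at most $m$ on $M$ with probability at least $1/2$ has regret at least $T^{2/3-\gamma}$ on $M$ or on a neighbor of $M$.*

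Here $S$ is doubly exponential in $m$. At horizons polynomial in $S$, however, two actions already rule out almost all compression.

**Theorem 3** *Let $T\ge S\ge3$. Suppose a hierarchical learner with $K$ free steps has regret at most $T/4$ on all MDPs with $S$ states, two actions and diameter at most $3(K+1)S^3$. Then on some homogeneous MDP of this class, with probability at least $1/2$, its size exceeds*
$$\frac{S}{2000\ln T}.$$

Corollary 1 of [14] bounds the regret of UCAgg by $49DS^{3/2}\sqrt{AT\log(T/\delta)}$ with probability $1-\delta$. Take $\delta=1/8$, $A=2$ and $T=S^{12}$. Then $K=O(S\log S)$, the diameters in Theorem 3 are $O(S^4\log S)$, and this bound gives expected regret at most $T/8+o(T)$. We obtain the following.

**Corollary 1** *Let $S$ be large. Any hierarchical version of UCAgg that retains this regret bound for $\delta=1/8$ has $\Omega(S/\log S)$ meta-states after $S^{12}$ steps, with probability at least $1/2$, on some homogeneous MDP with $S$ states and two actions.*

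### 4.2 The Algorithm

Our upper bounds use action elimination [6] on the grid known from batched bandits [8,16]. For an integer $J\ge0$ let
$$\alpha_J:=\frac1{2-2^{-J}},\qquad y_j:=\alpha_J\,(2-2^{1-j})\quad(0\le j\le J+1).$$
Then
$$y_0=0,\qquad y_{j+1}=\alpha_J+y_j/2,\qquad y_{J+1}=1.\tag{2}$$

**Algorithm 1** (Hierarchical elimination)

*Input:* the horizon $T\ge3$ and integers $J,H\ge1$.

*Initialization:* Set $n_j:=\lceil T^{y_j}\rceil$, $\varepsilon_j:=2SH\sqrt{\ln T/n_j}$, and $B_1(s):=\{1,\dots,A\}$ for all $s$.

*For phases $j=1,\dots,J+1$, until time runs out:*

1. Group the states by the sequence $(B_1(s),\dots,B_j(s))$. In each step, draw for each meta-state a uniformly random action from its set $B_j$.
2. Phase $J+1$ never ends. Any other phase ends once $n_j$ rewards and successors have been observed in it for each pair $(s,a)$ with $a\in B_j(s)$.
3. Define $\hat\Delta_{\rho,h}$ like $\Delta_{\rho,h}$, using the estimates from these first $n_j$ observations. Choose $(\rho_j,h_j)\in[0,1]\times[0,H]^{\mathcal S}$ to minimize
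$$\max_s\Big|\min_{a\in B_j(s)}\hat\Delta_{\rho,h}(s,a)\Big|.$$
4. If $j<J$, let $B_{j+1}(s)$ consist of the actions in $B_j(s)$ for which $\hat\Delta_{\rho_j,h_j}(s,a)$ is within $8H\varepsilon_j$ of its minimum over $B_j(s)$. If $j=J$, keep a single minimizing action.

**Theorem 4** *Algorithm 1 is a hierarchical learner without free steps, and its size is at most $AJ^{A-1}$. Up to absolute constants, its regret is at most*

(a) *$JS^2A^2H^3\,T^{\alpha_J}\sqrt{\ln T}$ on every $H$-ergodic MDP;*

(b) *$SH^2A^{2H+2}\,T^{2/3}\sqrt{\ln T}$ on every MDP of diameter at most $H$, if $J=1$.*

### 4.3 The Minimax Exponents

The number $AJ^{A-1}$ cannot be lowered even by one.

**Theorem 5** *Let $J\ge0$, $1\le m<A(J+1)^{A-1}$ and $S>m$. There is a $c=c(S,A)>0$ such that for all sufficiently large $T$, every hierarchical learner with at most $\sqrt T$ free steps and size at most $m$ has regret at least $cT^{\alpha_J}$ on some $S$-ergodic MDP with $S$ states and $A$ actions.*

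Fix a class of MDPs. Let $R^*_T$ be the least worst-case regret on this class among hierarchical learners of size at most $m$ with at most $\sqrt T$ free steps. Call $\limsup_{T\to\infty}\ln R_T^*/\ln T$ the *minimax exponent*. Theorems 1, 2, 4 and 5 give the following.

**Corollary 2** *For $H$-ergodic MDPs with $H\ge S>m$, the minimax exponent is*
$$\frac1{2-2^{-J}},\qquad J=\big\lfloor(m/A)^{1/(A-1)}\big\rfloor .$$
*For MDPs of diameter at most $3S^2$ and any $m\ge A$, the supremum over $S$ of the minimax exponent is $2/3$. It is attained whenever $m+2\le S\le2^{A-1}$.*

In the ergodic case with $S>m$, beating $T^{2/3}$ thus takes exactly $A2^{A-1}$ meta-states. On the other hand, $J=\lceil\log_2\ln T\rceil$ gives $T^{\alpha_J}\le\sqrt{eT}$. So $A\lceil\log_2\ln T\rceil^{A-1}$ meta-states suffice for regret $\tilde O(\sqrt T)$ on every ergodic MDP.

## 5 Proof of the Lower Bounds

### 5.1 Preliminaries

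UCAgg merges states only if their visit counts are comparable (condition (7) in [14]). For hierarchical learners there is a converse. Call $s$ and $s'$ *twins* if $p(s|x,a)=p(s'|x,a)$ for all $x,a$, and put
$$b:=K+1+\sqrt{2T\ln(32S^2A)}.$$

**Lemma 1** *With probability at least $15/16$, all twins $s,s'$ that share a meta-state of $\mathcal P_T$ satisfy $|N(s,a)-N(s',a)|\le b$ for all $a$.*

*Proof* Fix twins $s,s'$ and an action $a$. For $t\ge2$ let
$$Z_t:=\mathbb 1\{\pi_t(s)=\pi_t(s')=a\}\,\big(\mathbb 1\{s_t=s\}-\mathbb 1\{s_t=s'\}\big).$$
Since $\pi_t$ is announced before $s_t$ is seen, these are martingale differences bounded by $1$. By Azuma's inequality and a union bound, with probability at least $15/16$ we have $|\sum_tZ_t|\le b-K-1$ for all choices of $s,s',a$.

If $s$ and $s'$ share a meta-state of $\mathcal P_T$, then $\pi_t(s)=\pi_t(s')$ for all $t\le T$. Hence $N(s,a)-N(s',a)$ differs from $\sum_tZ_t$ only through the first step and the free steps, and by at most $1$ for each. ∎

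The second lemma is a standard change of measure.

**Lemma 2** *Let $M$ have diameter at most $D$ and all mean rewards at most $1/2$. Let $(s,a)$ have Bernoulli rewards, and suppose $\mathbb P_M(N(s,a)\le n)\ge q$. Obtain $M'$ by raising the mean of $(s,a)$ by $\eta\le n^{-1/2}$, to a value $\mu'\in[1/4,3/4]$. If $\rho^*(M')\ge1/2+\beta$ and $\beta T\ge2\eta n$, then*
$$R(M')\ge\tfrac12e^{-6}q^2\beta T-2D\sqrt T.$$

*Proof* The event $E=\{N(s,a)\le n\}$ depends on the rewards of $(s,a)$ only through the first $\lfloor n\rfloor$ of them. Under $M'$, the likelihood ratio of these rewards has second moment
$$\Big(1+\frac{\eta^2}{\mu'(1-\mu')}\Big)^{\lfloor n\rfloor}\le e^6.$$
The Cauchy–Schwarz inequality gives $\mathbb P_{M'}(E)\ge e^{-6}q^2$.

In $M'$, let $X:=\sum_t(\rho^*-r(s_t,a_t))$, so that $R(M')=\mathbb EX$. On $E$ we have $X\ge\beta T-\eta n\ge\beta T/2$. By (1), $X\ge-D-|Y|$ always, where $Y$ is the sum of the martingale differences $h^*(s_{t+1})-\sum_{s'}p(s'|s_t,a_t)h^*(s')$. Since $\mathbb E|Y|\le D\sqrt T$, the negative part of $X$ has expectation at most $2D\sqrt T$. ∎

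### 5.2 Proof of Theorem 1

Take as states $S$ distinct subsets of $\{1,\dots,A-1\}$, including the initial state $\varnothing$. In state $s$, an action $a<A$ gives a Bernoulli$(1/2)$ reward. It leads to a uniformly random nonempty state if $a\in s$, and to $\varnothing$ otherwise. Action $A$ gives reward $0$ and always leads to a uniformly random nonempty state.

This MDP $M$ is homogeneous, $\rho^*=1/2$, and all nonempty states are twins. Action $A$ reaches any nonempty state in $S-1$ expected steps, and $\varnothing$ can be reached in at most $3$. So the diameter is at most $S$.

Assume $R(M)\le T^{2/3}$, since otherwise we are done. Each use of action $A$ loses $1/2$. By Markov's inequality, it is used at most $32T^{2/3}$ times with probability at least $15/16$. With probability at least $1/4$, this event, the event of Lemma 1 and $|\mathcal P_T|\le S-2$ all occur.

In that case two nonempty states share a meta-state. Name them $s,s'$ so that some action $a$ lies in $s\setminus s'$. Choosing $a$ in $s'$ leads to $\varnothing$, and only action $A$ leaves $\varnothing$. Hence $N(s',a)\le32T^{2/3}$ and
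$$N(s,a)\le32T^{2/3}+b\le n:=33T^{2/3}.$$

It follows that some fixed pair $(s,a)$ with $a\in s$ has $\mathbb P_M(N(s,a)\le n)\ge1/(4SA)$. Raise its mean by $\eta:=n^{-1/2}$. A policy that chooses in each nonempty state an element of that state, and $a$ in $s$, earns at least $1/2+\eta/S$ on average. Lemma 2 with $\beta=\eta/S$ yields
$$R(M')\ge\frac{e^{-6}\,T^{2/3}}{32\sqrt{33}\,S^3A^2}-2S\sqrt T.$$
All the conditions on $T$ used here hold, and the first term is at least twice the second, once $T$ exceeds a polynomial in $S$ and $A$. ∎

### 5.3 Proof of Theorem 2

We arrange for the cost of merged states to multiply along a path in a tree.

#### 5.3.1 The MDP

Let $L:=\lceil2/\gamma\rceil$. For $i=0,\dots,m$ let $w_i:=L^{-i}$ and $\lambda_i:=T^{-w_i}$. Take $T$ so large that all $\lambda_i\le1/2$.

The root of the tree has weight $0$. A node $v$ of weight $w(v)<1$ has children $v0,\dots,vm$, where $vi$ has weight $w(v)+w_i$. All other nodes are leaves, and their weights lie in $[1,2)$. The tree is finite and does not depend on $T$.

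An inner node $v$ has $m+2$ states $(v,0),\dots,(v,m),(v,*)$, and a leaf has one state. One further state $z$ is the initial state and serves as the parent of the root. *Moving to a node* means moving to a uniformly random state of it, so the states of a node are twins. The transitions are as follows.

- In $(v,i)$, action $2$ moves to the parent of $v$ with probability $\lambda_i$ and to $vi$ otherwise. In $(v,*)$, it moves to the parent of $v$. All other actions in these states move to $v$.
- In a leaf, every action moves to the parent.
- In $z$, action $A$ moves to the root, and the other actions stay in $z$.

If $A\ge3$, action $A$ gives reward $0$ in every state. If $A=2$, it gives reward $0$ in $z$ only. All other rewards are Bernoulli$(1/2)$. Thus $\rho^*=1/2$, and $M$ is homogeneous if $A\ge3$.

For the diameter, note that $z$ is reached from any state in at most $S+1$ expected steps, by waiting for $(v,*)$ at each node. To descend along a path of depth $d$, wait at each node for the state that points to the next node and then choose action $2$. Let $t_j$ be the expected time from entering depth $j-1$ to entering depth $j$, where the root has depth $0$. Then $t_0=1$ and
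$$t_j\le m+2+\tfrac12(t_{j-1}+t_j).$$
Since $d(m+2)+2\le S$, we get $t_j\le3S$ and $d+1\le S/2$. Waiting for a given state of the last node takes at most $S$ more expected steps. So the diameter is at most $3S^2$.

#### 5.3.2 A Rarely Visited Leaf

Assume $R(M)\le T^{2/3-\gamma}$. Let $F(v)$ count the moves into $v$ from its parent, and let $U(v,i)$ count the moves from $(v,i)$ to the parent of $v$. Since the run starts in $z$, we have $U(v,i)\le F(v)$.

By Markov's and Azuma's inequalities, each of the following events has probability at least $15/16$:
$$F(\text{root})\le32T^{2/3-\gamma};\qquad U(v,i)\ge\lambda_iN((v,i),2)-b\ \text{ for all }v,i.$$
With probability at least $1/4$, both occur together with the event of Lemma 1 and $|\mathcal P_T|\le m$.

In that case each inner node $v$ has two states $(v,i)$ and $(v,i')$ with $i<i'$ in the same meta-state. Since $w_{i'}\le w_i/L$,
$$F(vi)\le N((v,i),2)\le N((v,i'),2)+b\le\frac{F(v)+b}{\lambda_{i'}}+b\le T^{w_i/L}\big(F(v)+2b\big).$$
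Following these children from the root leads to a leaf $\ell$. As $w(\ell)/L\le\gamma<1/6$, for large $T$ this leaf satisfies
$$N(\ell,1)\le F(\ell)\le T^\gamma\big(32T^{2/3-\gamma}+2Sb\big)\le n:=33T^{2/3}.$$
Hence some fixed leaf $\ell$ has $\mathbb P_M(N(\ell,1)\le n)\ge1/(4S)$.

#### 5.3.3 The Neighbor

Raise the mean of $(\ell,1)$ by $\eta:=n^{-1/2}$. Let $i_1,\dots,i_d$ be the path to $\ell$. Consider the policy that descends along this path, using action $1$ for waiting and in $\ell$.

Let $f_j$ be the long-run frequency of moves from depth $j-1$ to depth $j$. This equals the frequency of the reverse moves, so
$$\frac{f_{j-1}}{f_j}=\frac{\lambda_{i_j}}{1-\lambda_{i_j}}\le\min\{1,2\lambda_{i_j}\}.$$
Therefore $f_j\le f_d$ for all $j$, and $f_0\le2^dT^{-w(\ell)}\le2^d/T$. A stay at an inner node lasts $m+2$ steps on average, which gives
$$1=f_0+f_d+(m+2)\sum_{j=1}^d(f_{j-1}+f_j)\le2Sf_d.$$

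The policy thus earns at least $1/2+\eta/(2S)-2^d/T$, which is at least $1/2+\eta/(3S)$ for large $T$. Lemma 2 shows that $R(M')\ge c(S)T^{2/3}\ge T^{2/3-\gamma}$ for large $T$. ∎

### 5.4 Proof of Theorem 3

Let $m:=\lfloor S/(2000\ln T)\rfloor$. We may assume $m\ge1$. We build a random combination lock whose layers have widths on all scales up to $4m$. Whatever partition the learner holds, a new layer then forces a constant expected number of splits.

#### 5.4.1 A Random Lock

Set aside the initial state $z$ and put the other states in a pool. While the pool has at least $8m$ states, create a new layer $L_i$:

1. Draw $W_i\in\{1,\dots,4m\}$ independently, with $\mathbb P(W_i\ge w)=1/w$.
2. Remove a uniformly random set $L_i$ of $W_i$ states from the pool.
3. Give each state of $L_i$ an independent, uniformly random *key* in $\{1,2\}$.

The remaining states form a nonempty set $G$, which follows the last layer. Note that $\mathbb EW_i\le1+\ln(4m)\le\ln S$.

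Let $\Lambda:=(K+1)S^2$. A move to a layer or to $G$ goes to a uniformly random state of it. Both actions in $z$ move to $L_1$. In a state of $L_i$, the key *advances* to the next set with probability $1/(\Lambda W_i)$ and moves to $L_i$ otherwise. The other action leads to $z$. In $G$, action $1$ moves to $G$ and action $2$ leads to $z$.

In $M^0$ all rewards are $0$, so $M^0$ is homogeneous. In $M^1$ the reward is $1$ in $G$ and $0$ elsewhere.

To reach a given state, go to $z$, follow the keys, and return to $z$ if the target's layer is left before the target is hit. For a target in $G$, use action $1$ there. Each attempt takes at most $\Lambda S$ expected steps and succeeds with probability at least $1/2$. So the diameter is at most $1+2\Lambda S\le3(K+1)S^3$.

#### 5.4.2 Few Layers Stay Open

Fix the lock. A set of states is *mixed* for $L_i$ if it contains two states of $L_i$ with different keys. The layer is *open* at step $t$ if some meta-state of $\mathcal P_t$ is mixed for it. By refinement, a layer that is open at step $t$ was open at all earlier steps. Call a stay in a layer *lucky* if it ends by an advance at a step at which the layer is open.

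Given the past, $\pi_t$ and the event $s_t\in L_i$, the state $s_t$ is uniform on $L_i$. If the layer is open, $\pi_t(s_t)$ therefore differs from the key with probability at least $1/W_i$. One stay contains at most $K+1$ such steps, since any of them that is not free ends it.

The expected number of steps in a stay at which the layer is open is thus at most $(K+1)W_i$. Each of them advances with probability at most $1/(\Lambda W_i)$. So, given the past, a stay is lucky with probability at most $S^{-2}$.

Let $k:=\lceil\ln T/\ln S\rceil+1$, so that $k\le3\ln T/\ln S$. There are at most $T$ excursions from $z$, and each has at most one stay in each layer. A union bound over excursions and sets of $k$ layers shows that some excursion has $k$ lucky stays with probability at most $TS^kS^{-2k}\le1/S$.

Let $\tau_i$ be the first step in $L_i$. Any earlier layer that is open at step $\tau_i$ was passed by a lucky stay in the current excursion. Hence, with probability at least $1-1/S$,
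$$\text{at most $k$ of }L_1,\dots,L_i\text{ are open at step }\tau_i,\text{ whenever }\tau_i\le T.\tag{3}$$

#### 5.4.3 Counting Mixed Meta-States

Let $I_i$ indicate that $L_i$ exists, $\tau_i\le T$ and $|\mathcal P_{\tau_i}|\le m$. If $I_i=1$, let $X_i$ be the number of meta-states of $\mathcal P_{\tau_i}$ that are mixed for $L_i$. Otherwise let $X_i:=0$.

A chain of successive refinements with at most $m$ parts contains at most $2m-1$ distinct sets. Suppose one such set is counted by $X_{i_1},\dots,X_{i_r}$, where $i_1<\dots<i_r$. Then all $r$ of these layers are open at step $\tau_{i_r}$, so $r\le k$ under (3). Since $\sum_iX_i\le S$ always,
$$\mathbb E\sum_iX_i\le(2m-1)k+1\le2mk.\tag{4}$$

From now on probabilities include the choice of the lock. Condition on the layers before $L_i$, and on the run up to the announcement of $\mathcal P_{\tau_i}$, with $I_i=1$. This reveals nothing about the draw of $W_i$, $L_i$ and its keys from the current pool.

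The meta-states that each contain a fraction $q\ge1/(2m)$ of the pool together cover at least half of it. For such a meta-state let $w:=\lceil2/q\rceil\le\min\{4m,3/q\}$. Then $W_i\ge w$ with probability at least $q/3$.

Given this, the number $Y$ of the first $w$ drawn states that lie in the meta-state is hypergeometric, with mean $\mu\ge2$ and variance at most $\mu$. By Cantelli's inequality,
$$\mathbb P(Y\le1)\le\frac{\mu}{\mu+(\mu-1)^2}\le\frac23.$$
Two states have different keys with probability $1/2$. So the meta-state is mixed with probability at least $q/18$, and summing gives $\mathbb EX_i\ge\mathbb P(I_i=1)/36$.

The same conditioning gives $\mathbb E[I_iW_i]\le\mathbb P(I_i=1)\ln S$. Together with (4),
$$\mathbb E\sum_iI_iW_i\le72mk\ln S\le216\,m\ln T.\tag{5}$$

#### 5.4.4 Reaching the Last Set

Let $\tau$ be the first step in $G$. If $\tau\le T$ and $|\mathcal P_\tau|\le m$, then $I_i=1$ for all layers, so $\sum_iI_iW_i\ge S-8m\ge S/2$. By (5) and Markov's inequality, this has probability at most $432\,m\ln T/S\le1/4$.

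On $M^1$ we have $\rho^*=1$, so regret at most $T/4$ implies $\mathbb P(\tau\le T)\ge3/4$. Thus $\tau\le T$ and $|\mathcal P_\tau|>m$ with probability at least $1/2$. Up to the announcement of $\mathcal P_\tau$, the run has the same law on $M^0$ as on $M^1$. Hence for some fixed lock the size on $M^0$ is at least $m+1$ with probability at least $1/2$. ∎

### 5.5 Proof of Theorem 5

Let every transition be uniform on $\mathcal S$. Then the MDP is $S$-ergodic and all states are twins. Put $g_j:=\frac14T^{-y_j/2}$ for $0\le j\le J$.

A *type* consists of a best action and a *level* in $\{0,\dots,J\}$ for each other action. Rewards are Bernoulli, with mean $1/2$ for the best action and $1/2-g_j$ for an action of level $j$. There are $A(J+1)^{A-1}>m$ types. Obtain $M$ by giving distinct types to $m+1$ states and arbitrary types to the rest.

Let $c\le1/(256SA)$ and assume $R(M)\le cT^{\alpha_J}$. By Markov's inequality and (2), with probability at least $15/16$,
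$$N(s,a)\le16cT^{\alpha_J}/g_j=64c\,T^{y_{j+1}}\quad\text{for all $j$ and all pairs of level }j.\tag{6}$$
For large $T$, with probability at least $1/4$, (6) and the event of Lemma 1 hold and every state is visited at least $T/(2S)$ times. Consider such a run. Two states $s,s'$ of different types share a meta-state.

Suppose their best actions differ. Then (6) applies to each action in $s$ or in $s'$, so $N(s,a)\le T/(4SA)+b$ for all $a$. This contradicts the number of visits to $s$.

So their best actions agree. For $J=0$ this is impossible, which proves the theorem in that case. Otherwise, after exchanging $s$ and $s'$ if necessary, some action $a$ has level $j\ge1$ in $s$ and a smaller level in $s'$. Since $y_j\ge\alpha_J>1/2$,
$$N(s,a)\le64c\,T^{y_j}+b\le T^{y_j}.$$

Hence some fixed pair of some level $j\ge1$ satisfies this bound with probability at least $1/(4SA)$. Apply Lemma 2 with $n=T^{y_j}$, $\eta=2g_j$ and $\beta=g_j/S$. Its condition $\beta T\ge2\eta n$ holds for large $T$ because $y_j<1$. By (2), $g_jT\ge g_JT=T^{\alpha_J}/4$, so
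$$R(M')\ge\frac{e^{-6}\,T^{\alpha_J}}{128\,S^3A^2}-2S\sqrt T.$$
This exceeds $cT^{\alpha_J}$ if $c=c(S,A)$ is small enough and $T$ is large. ∎

## 6 Proof of Theorem 4

### 6.1 The Number of Meta-States

The partitions of Algorithm 1 refine each other by construction. A chain $B_1\supseteq\dots\supseteq B_{J+1}$, with $B_1$ full and $B_{J+1}$ a singleton, is determined by its final action and by the last phase in $\{1,\dots,J\}$ in which each other action is present. There are $AJ^{A-1}$ such chains, and every shorter chain is a prefix of one of them.

### 6.2 Phases with Accurate Estimates

Call phase $j$ *accurate* if each mean reward and each transition probability estimated in it has error at most $\sqrt{\ln T/n_j}$. By Hoeffding's inequality, some completed phase is inaccurate with probability at most $4JS^2A/T^2$. The steps after the first such phase therefore contribute at most $4JS^2A/T$ to the regret.

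Consider an accurate phase $j$ with $\pi^*(s)\in B_j(s)$ for all $s$. Write $\varepsilon:=\varepsilon_j$ and $\Delta:=\Delta_{\rho_j,h_j}$. Accuracy gives $|\hat\Delta_{\rho,h}-\Delta_{\rho,h}|\le\varepsilon$ for all $\rho$ and all $h\in[0,H]^{\mathcal S}$. By (1), the pair $(\rho^*,h^*)$ has value at most $\varepsilon$ in step 3. Hence so does $(\rho_j,h_j)$, and
$$\Big|\min_{a\in B_j(s)}\Delta(s,a)\Big|\le2\varepsilon\quad\text{for all }s.\tag{7}$$

Averaging $\Delta(s,\pi^*(s))\ge-2\varepsilon$ along a run of $\pi^*$ gives $\rho_j\ge\rho^*-2\varepsilon$. Averaging along a run of a policy that attains the minima in (7) gives $\rho_j\le\rho^*+2\varepsilon$. Every $a\in B_{j+1}(s)$ has $\Delta(s,a)\le(8H+2)\varepsilon$, so
$$\Delta_{\rho^*,h_j}(s,a)\le12H\varepsilon_j.$$
Sum this over phase $j+1$. The terms involving $h_j$ telescope in expectation. So, given the past, the regret of phase $j+1$ is at most
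$$12H\varepsilon_j\cdot\mathbb E[\text{length of phase }j+1]+H.\tag{8}$$

Next we show that $\pi^*$ survives when $M$ is $H$-ergodic and $j<J$. Let $u:=h_j-h^*$. By (1),
$$\Delta(s,\pi^*(s))=\rho_j-\rho^*+u(s)-\sum_{s'}p(s'|s,\pi^*(s))\,u(s').\tag{9}$$
Together with (7), this shows that $u$ increases by at most $4\varepsilon$ in expectation per step of $\pi^*$. Running $\pi^*$ from $s$ until it hits $s'$ gives $u(s')-u(s)\le4H\varepsilon$ for all $s,s'$.

Substituting into (9) yields $\Delta(s,\pi^*(s))\le(4H+2)\varepsilon$. The estimate of this quantity therefore exceeds the estimated minimum by at most $(4H+4)\varepsilon\le8H\varepsilon$. So $\pi^*(s)\in B_{j+1}(s)$. By induction, (8) holds as long as all phases have been accurate.

### 6.3 Summing over Phases

In an $H$-ergodic MDP, the expected wait for a given pair $(s,a)$ with $a\in B_j(s)$ is at most $A(H+1)$. Phase $j$ thus has expected length $O(SA^2H\,T^{y_j})$. This includes the last phase, since $y_{J+1}=1$.

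Phase 1 contributes at most its length, which is $O(SA^2H\,T^{\alpha_J})$. By (8) and (2), each later phase $j+1$ contributes
$$O\big(S^2A^2H^3\,T^{y_{j+1}-y_j/2}\sqrt{\ln T}\big)=O\big(S^2A^2H^3\,T^{\alpha_J}\sqrt{\ln T}\big).$$
This proves (a).

For (b), note that (8) holds for $j=1$ without ergodicity. From any state, some policy reaches a given state $s$ within $2H$ steps with probability at least $1/2$. Uniformly random actions therefore try a given pair within $2H+1$ steps with probability at least $A^{-2H-1}/2$. So phase 1 has expected length $O(SHA^{2H+2}T^{2/3})$. By (8), phase 2 contributes $O(SH^2T^{2/3}\sqrt{\ln T})$. ∎

## 7 Discussion

### 7.1 Related Regret Bounds in the Literature

Without a restriction on meta-states, regret $\tilde O(\sqrt{DSAT})$ is achievable for large $T$ [2]. Theorems 1, 2 and 5 show that the ban on merging changes the power of $T$.

The exponent $\alpha_J$ is that of bandits with $J+1$ batches [8,16], and the sufficiency of $O(\log\log T)$ batches goes back to [3]. Algorithm 1 adapts the elimination scheme of those papers. Their lower bounds do not apply here, because a hierarchical learner may react to new data at every step. What is new is that a budget of meta-states imposes the same rates, with $J$ determined by the thresholds $AJ^{A-1}$, and that this trade-off breaks down in communicating MDPs.

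List replicability [19] also limits a number of policy sequences, but across runs of an algorithm. Definition 2 limits the number of distinct sequences $(\pi_1(s),\dots,\pi_T(s))$ across states within one run.

The rate $T^{2/3}$ is familiar from problems in which observations must be paid for [4]. Locks with resets are a classical obstacle to exploration [12]. A pair of states entered with equal probability is used in [10] for a fixed abstraction. The comparison of visit counts in Lemma 1 was suggested by condition (7) of [14] and the example of Auer that motivates it.

### 7.2 Computational Considerations

Hierarchical aggregation was proposed to save computation. Theorem 1 and Corollary 1 show that, if the regret guarantee is kept, the model used for planning can grow to nearly full size although one meta-state describes the MDP exactly.

These lower bounds rely on a guarantee that also covers MDPs that are not homogeneous, as the guarantee of [14] does. They do not assert that the original UCAgg compresses our examples. Algorithm 1 shows that the exponents are sharp under Definition 2, but it plans on the original states and we claim no computational gain for it.

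### 7.3 Outlook

For communicating MDPs with a fixed number of actions, we have determined the exponent only in the worst case over $S$. Its dependence on $S$ and $m$ jointly remains open. It would also be interesting to know how many merges are needed to recover regret $\tilde O(\sqrt T)$ with few meta-states.
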